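# A Short Proof of the Accuracy of the Location-Scatter Wasserstein Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer samplers replace the posterior distribution of a large data set by a combination of posteriors computed on subsets. Shyamalkumar and Srivastava showed that one such combination lies within $o(n^{-1/2})$ of the full-data posterior in Wasserstein distance. Their proof uses higher-order Laplace expansions, an earlier theorem on subset posterior means, and the Bures–Wasserstein geometry of covariance matrices. We give a proof that needs none of these. One dominated convergence argument yields the posterior means and covariance matrices together, and the means cancel because the score is additive. A limit in a fixed-point equation and an explicit coupling finish the proof. The same lemmas remove the location-scatter assumption and recover the bound on the Monte Carlo error.

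## 1 Introduction

Posterior sampling is slow when each iteration must read a very large data set. Divide-and-conquer methods split the $n$ observations into $k$ subsets, sample on each subset separately, and merge the draws. A regular posterior has spread of order $n^{-1/2}$, so the merging error should be of smaller order. The main theorem of Shyamalkumar and Srivastava [1, Theorem 4.1] gives this guarantee, in the Wasserstein distance $W_2$, for a rule that recenters and rescales the subset draws. The rule was introduced in [2] to approximate the Wasserstein posterior (WASP), which is the barycenter of the subset posteriors.

Related guarantees fall into three groups. The first concerns particular models, such as Gaussian linear regression [3] and linear mixed-effects models [2]. The second lets $k$ grow but treats scalar functionals, whose barycenters are averages of quantile functions [4, 5]. The third concerns other affine merging rules, including recentering alone [6] and a $W_1$ guarantee for hidden Markov models [7].

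The only proof that we know of the general multivariate $W_2$ theorem is the one in [1]. It has four ingredients:

- the distance formula and barycenter theorem for location-scatter families [8];
- the proof of Theorem 1 in [6], for the means;
- a Laplace expansion with an $O(n^{-2})$ remainder [9], for the covariance matrices;
- a perturbation inequality for the Wasserstein mean of matrices, derived from the Bures–Wasserstein metric [10] and a norm inequality for operator monotone functions.

Our proof uses none of the four. Up to $o_P(n^{-1/2})$, every posterior mean is the same affine function of the corresponding average score at the true parameter. The subset scores average *exactly* to the full-data score, so we need neither higher-order terms nor a comparison of maximum likelihood estimates. The covariance matrices need no perturbation inequality, because the limit of their fixed-point equation can be solved by squaring. The tools are Taylor's formula, the strong law of large numbers, Markov's inequality, dominated convergence, and continuity of the matrix square root.

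The contribution is this shorter route, and the individual devices are classical. Lemma 1 is a Bernstein–von Mises theorem with moments, which we prove in full. Centering at the score and splitting the integral follow [11] and [12, Section 6.8]. That method was adapted to powered likelihoods in [4], and both [4] and [12] handle heavy-tailed or improper priors by conditioning on initial observations, as we do. The eigenvalue estimate in Lemma 2 is adapted from the existence proof in [13]; see also [10].

## 2 Distributed Bayesian inference

### 2.1 First step: Partition of the data

Let $p_\theta$, $\theta\in\mathbb R^p$, be the model density and $\pi$ the prior density, which may be improper. The observations $y_1,\ldots,y_n$ are split, independently of their values, into $k$ disjoint subsets of size $m=n/k$. Let $L_{(j)}(\theta)$ be the average of $\log p_\theta(y_i)$ over subset $j$. The index $j=0$ always refers to the full data, so

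$$
L_{(0)}=\frac1k\sum_{j=1}^kL_{(j)}. \tag{1}
$$

### 2.2 Second step: Posteriors with a powered likelihood

Each subset likelihood is raised to the power $k$. The full-data posterior $\Pi=\Pi_{(0)}$ and the subset posteriors then have the common form

$$
\Pi_{(j)}(d\theta)\propto e^{nL_{(j)}(\theta)}\pi(\theta)\,d\theta,\qquad j=0,\ldots,k.
$$

As in [1], they are taken to be proper with finite second moments almost surely. Write $\mu_{(j)}$ and $\Sigma_{(j)}$ for their means and covariance matrices. The latter are positive definite because the posteriors have densities.

### 2.3 Third step: Merging the subset posteriors

The Wasserstein mean of positive definite matrices $A_1,\ldots,A_k$ is the unique positive definite solution $S$ of

$$
S=\frac1k\sum_{j=1}^k\left(S^{1/2}A_jS^{1/2}\right)^{1/2}; \tag{2}
$$

see [13] or [10, Theorem 8]. Let $\overline\Sigma$ be the Wasserstein mean of $\Sigma_{(1)},\ldots,\Sigma_{(k)}$, which [1] computes by iteration, and let $\overline\mu=k^{-1}\sum_{j=1}^k\mu_{(j)}$. Algorithm 1 of [1] transforms a draw $\theta_{(j)}\sim\Pi_{(j)}$ into

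$$
\overline\mu+\overline\Sigma^{1/2}\Sigma_{(j)}^{-1/2}(\theta_{(j)}-\mu_{(j)}) \tag{3}
$$

and pools the results. The *combined posterior* $\overline\Pi$ is the equally weighted mixture of the $k$ laws in (3).

Recall that $W_2^2(\nu,\nu')$ is the infimum of $E\|U-U'\|^2$ over couplings of $U\sim\nu$ and $U'\sim\nu'$. The exact WASP, denoted by $\Pi^*$, minimizes $\sum_{j=1}^kW_2^2(\cdot,\Pi_{(j)})$.

## 3 Illustrative example

Suppose that $y_i\sim N(\theta_0,V)$ with $V$ known and a flat prior. If $\bar y_{(j)}$ is the sample mean of data set $j$, then

$$
\Pi_{(j)}=N(\bar y_{(j)},V/n),\qquad \bar y_{(j)}=\theta_0+V\nabla L_{(j)}(\theta_0).
$$

For fixed $k>1$, each subset posterior is at a distance of order $n^{-1/2}$ from $\Pi$. However, (1) gives $\overline\mu=\mu_{(0)}$ and (2) gives $\overline\Sigma=V/n$, so $\overline\Pi=\Pi$. The general proof shows that these formulas for the mean and covariance matrix hold to first order in every regular model.

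## 4 Theoretical Properties

We number the assumptions as in [1]. Let $L_N(\theta)=N^{-1}\sum_{i=1}^N\log p_\theta(y_i)$, let $\hat\theta_N$ maximize $L_N$, and let $B_\delta(\theta)$ be the open ball of radius $\delta$ about $\theta$. The symbols $o_P$ and $O_P$ refer to the law of the data.

1. The observations are i.i.d. with density $p_{\theta_0}$.

2. Almost surely, $\Pi_{(0)},\ldots,\Pi_{(k)}$ lie in one location-scatter family. That is, there is a law $G_0$ with mean $0$ and covariance matrix $I$ such that $\mu_{(j)}+\Sigma_{(j)}^{1/2}X\sim\Pi_{(j)}$ for every $j$ when $X\sim G_0$. The law $G_0$ may depend on $n$ and on the data.

3. The model is regular for Laplace's method. The prior is continuous and positive at $\theta_0$, the function $\log p_\theta(y)$ is three times continuously differentiable near $\theta_0$, and $\hat\theta_N\to\theta_0$ almost surely. There are $\epsilon,M,\eta>0$ such that, almost surely:

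   (a) for large $N$, the partial derivatives of $L_N$ of orders one to three are bounded in absolute value by $M$ on $B_\epsilon(\hat\theta_N)$;

   (b) for large $N$, $\det\{-D^2L_N(\hat\theta_N)\}>\eta$;

   (c) for every $0<\delta<\epsilon$,
   $$\limsup_{N\to\infty}\ \sup_{\theta\notin B_\delta(\hat\theta_N)}\{L_N(\theta)-L_N(\hat\theta_N)\}<0.$$

4. The number of subsets satisfies $k=O(1)$, and $n=km$.

In [1], conditions (a)–(c) are printed for a function $\ell_n$ called the log likelihood. It must be read as $-L_n$, the convention of [9] from which the conditions come; the printed sign in (c) is otherwise impossible. We need three derivatives where [1] assumes six.

The prior condition and consistency are not itemized in [1], but its proof uses both. The first is required by the Laplace expansion it cites, and the second is invoked in its covariance lemma. Consistency in probability is enough for Theorem 1, as we show in the remark at the end of the supplement.

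**Theorem 1.** *Under Assumptions 1–4, as $n,m\to\infty$,*
$$
W_2(\Pi,\overline\Pi)=o_P(n^{-1/2}).
$$

The laws $\overline\Pi$ and $\Pi^*$ are identified in [1] under Assumption 2. We do not rely on that identification. The following consequence of the proof covers both laws and dispenses with Assumption 2.

**Corollary 1.** *Under Assumptions 1, 3, and 4, both $W_2(\Pi,\overline\Pi)$ and $W_2(\Pi,\Pi^*)$ are $o_P(n^{-1/2})$.*

The second theorem of [1] concerns the error from estimating the moments in (3). Given the data, let $X_{jt}$ ($j=1,\ldots,k$; $t=1,\ldots,T$) be independent draws from $G_0$, and put $\theta_{(j)}^{(t)}=\mu_{(j)}+\Sigma_{(j)}^{1/2}X_{jt}$. Let $\hat\mu_{(j)}$ and $\hat\Sigma_{(j)}$ be the sample mean and covariance matrix of the draws on subset $j$, and form $\hat{\overline\mu}$ and $\hat{\overline\Sigma}$ from them as in Section 2.3.

Applying (3) with these estimates to all $kT$ draws gives an empirical measure $\hat{\overline\Pi}$. Let $\tilde{\overline\Pi}$ be the empirical measure of the ideal draws $\overline\mu+\overline\Sigma^{1/2}X_{jt}$, and let $Q$ be the joint law of the data and the draws. Assumption 5 of [1] implies the following condition.

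5. We have $n=o(T^{1/2})$, and both $\hat\mu_{(j)}-\mu_{(j)}$ and $\hat\Sigma_{(j)}-\Sigma_{(j)}$ are $O_Q(T^{-1/2})$ for $j=1,\ldots,k$.

**Theorem 2.** *Under Assumptions 1–5, $W_2^2(\tilde{\overline\Pi},\hat{\overline\Pi})=o_Q(n^{-1})$.*

## 5 Discussion

The accuracy of the combined posterior comes from the additivity in (1). The only property of the Wasserstein mean that matters is that $n\overline\Sigma$ inherits the common limit of the matrices $n\Sigma_{(j)}$, so their arithmetic mean would give the same guarantee. Boundedness of $k$ is used to fix the power of the likelihood and to add finitely many remainders. We make no claim for growing $k$.

---

# Supplementary Material

Since $k$ takes finitely many values, we treat each value separately and regard $k$ as fixed. Section S1 and the two lemmas in Section S4 form the entire proof of Theorem 1.

## S1 Proof of Theorem 1

Apply Lemma 1 to the full data with $(N,r)=(n,1)$ and to each subset with $(N,r)=(m,k)$. Its moment hypothesis holds by Section 2.2. For a single positive definite matrix $V$ and all $j=0,\ldots,k$, we obtain

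$$
\mu_{(j)}=\theta_0+V\nabla L_{(j)}(\theta_0)+o_P(n^{-1/2}),\qquad n\Sigma_{(j)}=V+o_P(1). \tag{4}
$$

Average the first relation over the subsets and use (1). Equation (2) is homogeneous, so $n\overline\Sigma$ is the Wasserstein mean of $n\Sigma_{(1)},\ldots,n\Sigma_{(k)}$, and Lemma 2 applies to the second relation. These two steps give

$$
\overline\mu-\mu_{(0)}=o_P(n^{-1/2}),\qquad n\overline\Sigma=V+o_P(1). \tag{5}
$$

By Assumption 2, every variable in (3) has the law of $\overline\mu+\overline\Sigma^{1/2}X$ with $X\sim G_0$. Couple it with $\mu_{(0)}+\Sigma_{(0)}^{1/2}X\sim\Pi$ using the same $X$. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$
nW_2^2(\Pi,\overline\Pi)\le n\|\mu_{(0)}-\overline\mu\|^2+\big\|(n\Sigma_{(0)})^{1/2}-(n\overline\Sigma)^{1/2}\big\|_F^2=o_P(1),
$$

by (4), (5), and continuity of the square root. ∎

## S2 Proof of Corollary 1

Relations (4) and (5) did not use Assumption 2. Write $\nu^\circ$ for a law $\nu$ translated to have mean zero. Expanding the square in any coupling gives

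$$
W_2^2(\nu,\nu')=\|\operatorname{mean}(\nu)-\operatorname{mean}(\nu')\|^2+W_2^2(\nu^\circ,\nu'^\circ). \tag{6}
$$

Two densities $f$ and $\phi$ can be coupled by leaving their common mass in place and pairing the rest arbitrarily. Since $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$, this gives the standard bound $W_2^2(f,\phi)\le2\int\|u\|^2|f-\phi|$. By Lemma 1 and (6), every $\Pi_{(j)}^\circ$ is therefore within $o_P(n^{-1/2})$ of $N(0,V/n)$. Hence

$$
\Delta:=\max_{1\le j\le k}W_2(\Pi^\circ,\Pi_{(j)}^\circ)=o_P(n^{-1/2}).
$$

*The combined posterior.* The linear map $\overline\Sigma^{1/2}\Sigma_{(j)}^{-1/2}$ moves a draw from $\Pi_{(j)}^\circ$ by $\|\overline\Sigma^{1/2}-\Sigma_{(j)}^{1/2}\|_F$ in root mean square. Each of the $k$ components of $\overline\Pi$ is thus within

$$
\|\overline\mu-\mu_{(0)}\|+\Delta+\max_j\|\overline\Sigma^{1/2}-\Sigma_{(j)}^{1/2}\|_F=o_P(n^{-1/2})
$$

of $\Pi$. Mixing the couplings gives the same bound for $\overline\Pi$.

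*The exact WASP.* We use the minimality comparison that [1] applies to matrices. By (6), $\Pi^*$ has mean $\overline\mu$, and $(\Pi^*)^\circ$ minimizes $\sum_{j=1}^kW_2^2(\cdot,\Pi_{(j)}^\circ)$ among centered laws. The competitor $\Pi^\circ$ has value at most $k\Delta^2$, so $W_2\{(\Pi^*)^\circ,\Pi_{(j)}^\circ\}\le\Delta$ for some $j$. The triangle inequality gives
$$W_2(\Pi,\Pi^*)\le\|\overline\mu-\mu_{(0)}\|+2\Delta=o_P(n^{-1/2}).\qquad∎$$

## S3 Proof of Theorem 2

Assumption 5 and (4) give $n\hat\Sigma_{(j)}=V+o_Q(1)$. By Lemma 2, $n\hat{\overline\Sigma}=V+o_Q(1)$, so $C_j:=\hat{\overline\Sigma}^{1/2}\hat\Sigma_{(j)}^{-1/2}=I+o_Q(1)$.

As in [1], pair the two atoms built from the same $X_{jt}$. They differ by $a_j+B_jX_{jt}$, where

$$
a_j=\hat{\overline\mu}-\overline\mu+C_j(\mu_{(j)}-\hat\mu_{(j)}),\qquad B_j=C_j\Sigma_{(j)}^{1/2}-\overline\Sigma^{1/2}.
$$

Assumption 5 gives $\sqrt n\,a_j=o_Q(1)$, and (4) and (5) give $\sqrt n\,B_j=o_Q(1)$. The average of the $\|X_{jt}\|^2$ has expectation $p$, so it is $O_Q(1)$. The mean squared distance between paired atoms is therefore $o_Q(n^{-1})$. ∎

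## S4 Technical Lemmas

The first lemma treats the full-data and subset posteriors at once. Fix a positive integer $r$, put $n=rN$, and let $\nu_N(d\theta)\propto e^{rNL_N(\theta)}\pi(\theta)\,d\theta$. Let $f_N$ be the density of $u=\sqrt n(\theta-\theta_0)$ under $\nu_N$, and set

$$
Z_N=\sqrt n\,\nabla L_N(\theta_0),\qquad w(u)=1+\|u\|^2.
$$

**Lemma 1.** *Suppose that Assumptions 1 and 3 hold and that, for some $s$, $\nu_s$ is almost surely proper with finite second moments. There is a nonrandom positive definite matrix $V$, not depending on $r$, such that the Gaussian density $\phi_N$ with mean $VZ_N$ and covariance matrix $V$ satisfies*

$$
\int w\,|f_N-\phi_N|=o_P(1). \tag{7}
$$

*Moreover, $\nu_N$ has mean $\theta_0+V\nabla L_N(\theta_0)+o_P(n^{-1/2})$ and covariance matrix $\{V+o_P(1)\}/n$.*

**Proof.** Rescale the prior so that $\pi(\theta_0)=1$.

*Step 1: The likelihood around $\theta_0$.* All statements in this step hold almost surely. By consistency, the bounds in (a) hold on $B_{\epsilon/2}(\theta_0)$ for large $N$. In particular, the i.i.d. averages $D^2L_N(\theta_0)$ are bounded. Kolmogorov's strong law says that i.i.d. averages converge to their mean if the summands are integrable, and are unbounded otherwise. Hence $D^2L_N(\theta_0)\to-H$ for a nonrandom matrix $H$.

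The bound on third derivatives makes the Hessians uniformly Lipschitz on this ball, so also $-D^2L_N(\hat\theta_N)\to H$. These matrices are positive semidefinite because $\hat\theta_N$ is a maximizer. By (b), $H$ is positive definite. Put $V=H^{-1}$.

Choose $c>0$ and $0<\delta<\epsilon/2$ so that $D^2L_N\preceq-2cI$ and $\pi\le2$ on $B_\delta(\theta_0)$ for large $N$. Define $R_N$ by

$$
n\{L_N(\theta_0+u/\sqrt n)-L_N(\theta_0)\}=u^\top Z_N-R_N(u).
$$

Taylor's formula gives

$$
R_N(u)\to\tfrac12u^\top Hu\ \text{ for each }u,\qquad R_N(u)\ge c\|u\|^2\ \text{ for }\|u\|<\delta\sqrt n\text{ and large }N. \tag{8}
$$

Eventually $B_{\delta/2}(\hat\theta_N)\subset B_\delta(\theta_0)$, and the gradient bound gives $L_N(\hat\theta_N)-L_N(\theta_0)\to0$. Thus (c) implies

$$
\limsup_{N\to\infty}\ \sup_{\theta\notin B_\delta(\theta_0)}\{L_N(\theta)-L_N(\theta_0)\}<0. \tag{9}
$$

*Step 2: The score is bounded in probability.* The variable $\exp[\{u^\top Z_N-R_N(u)\}/r]$ is a likelihood ratio, so its expectation is at most one. Markov's inequality gives $P\{u^\top Z_N-R_N(u)>rt\}\le e^{-t}$. Taking $u$ to be each coordinate vector and its negative, and using (8), we get $Z_N=O_P(1)$.

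*Step 3: The integral.* The densities $f_N$ and $\phi_N$ are proportional to

$$
q_N(u)=e^{u^\top Z_N-R_N(u)}\pi(\theta_0+u/\sqrt n),\qquad g_N(u)=e^{u^\top Z_N-u^\top Hu/2}.
$$

Let $\chi_N$ be the indicator of $\{\|u\|<\delta\sqrt n\}$ and fix $K>0$. On the event $\|Z_N\|\le K$,

$$
\int w\,|q_N\chi_N-g_N|\le\int w(u)\,e^{K\|u\|}\left|e^{-R_N(u)}\pi(\theta_0+u/\sqrt n)\chi_N(u)-e^{-u^\top Hu/2}\right|du.
$$

The right side tends to zero almost surely, by (8) and dominated convergence. By Step 2, the left side is $o_P(1)$.

For the tail, apply (9) to the i.i.d. sequence $y_{s+1},y_{s+2},\ldots$. Almost surely there is $\gamma>0$ such that, for large $N$, the log likelihood ratio of $y_{s+1},\ldots,y_N$ is at most $-\gamma(N-s)$ outside $B_\delta(\theta_0)$. Changing variables back to $\theta$,

$$
\int w\,q_N(1-\chi_N)\le n^{1+p/2}e^{-r\gamma(N-s)}\int w(\theta-\theta_0)\,e^{rs\{L_s(\theta)-L_s(\theta_0)\}}\pi(\theta)\,d\theta\longrightarrow0,
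$$

because the last integral is finite by the hypothesis on $\nu_s$. Hence $\rho_N:=\int w\,|q_N-g_N|=o_P(1)$.

It remains to normalize. Put $a=\int q_N$ and $b=\int g_N$. Then $|a-b|\le\rho_N$, and $b=e^{Z_N^\top VZ_N/2}\int e^{-u^\top Hu/2}du$ is bounded away from zero. Also, $\int w\phi_N=1+\|VZ_N\|^2+\operatorname{tr}V=O_P(1)$. The identity $a(f_N-\phi_N)=q_N-g_N+(b-a)\phi_N$ now gives

$$
\int w\,|f_N-\phi_N|\le\frac{\rho_N}{a}\left(1+\int w\phi_N\right)=o_P(1),
$$

which is (7). The first and second moments of $f_N$ therefore differ from those of $\phi_N$ by $o_P(1)$. Since $Z_N=O_P(1)$, the mean of $f_N$ is $VZ_N+o_P(1)$ and its covariance matrix is $V+o_P(1)$. Substituting $\theta=\theta_0+u/\sqrt n$ completes the proof. ∎

The second lemma passes to the limit in (2).

**Lemma 2.** *If positive definite matrices $A_1,\ldots,A_k$ all tend to a positive definite matrix $V$, then their Wasserstein mean $S$ tends to $V$. By the continuous mapping theorem, the same holds for convergence in probability.*

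**Proof.** Eventually the eigenvalues of all the $A_j$ lie in a fixed interval $[\alpha,\beta]$ with $\alpha>0$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $S$. The eigenvalues of $S^{1/2}A_jS^{1/2}$ lie in $[\alpha\lambda,\beta\Lambda]$, so (2) gives $\lambda\ge\sqrt{\alpha\lambda}$ and $\Lambda\le\sqrt{\beta\Lambda}$. Thus $S$ stays in the compact set $\{\alpha I\preceq S\preceq\beta I\}$.

Any limit point $S_*$ is positive definite and satisfies $S_*=(S_*^{1/2}VS_*^{1/2})^{1/2}$. Squaring and cancelling $S_*^{1/2}$ on both sides gives $S_*=V$. ∎

**Remark (consistency in probability).** Theorem 1 and Corollary 1 remain true if $\hat\theta_N\to\theta_0$ only in probability. It suffices to find, in any sequence of values of $m$, a subsequence along which they hold.

Each entry of $D^2L_m(\theta_0)$ lies in $[-M,M]$ with probability tending to one, so it converges in law along a subsequence. A limit law of i.i.d. averages is infinitely divisible, and an infinitely divisible law with bounded support is a point mass [14, Chapters VI and XVII]. Hence $D^2L_m(\theta_0)$ tends in probability to a constant $-H$ along a subsequence. By (1), so does $D^2L_{km}(\theta_0)$.

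Pass to a further subsequence on which, for $N=m$ and $N=km$, these limits hold almost surely and the maximizers based on $y_1,\ldots,y_N$ and on $y_{s+1},\ldots,y_N$ tend to $\theta_0$ almost surely. This replaces the appeal to the strong law in Step 1, and the rest of the argument applies along that subsequence.

## References

1. N. D. Shyamalkumar and S. Srivastava. An algorithm for distributed Bayesian inference in generalized linear models. arXiv:1911.07947. Journal version: An algorithm for distributed Bayesian inference, *Stat* 11, e432, 2022. Citations here refer to the arXiv version.
2. S. Srivastava and Y. Xu. Distributed Bayesian inference in linear mixed-effects models. *Journal of Computational and Graphical Statistics* 30, 594–611, 2021.
3. S. Srivastava, C. Li, and D. B. Dunson. Scalable Bayes via barycenter in Wasserstein space. *Journal of Machine Learning Research* 19, 1–35, 2018.
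4. C. Li, S. Srivastava, and D. B. Dunson. Simple, scalable and accurate posterior interval estimation. *Biometrika* 104, 665–680, 2017.
5. R. Ou, D. Sen, and D. Dunson. Scalable Bayesian inference for time series via divide-and-conquer. arXiv:2106.11043.
6. J. Xue and F. Liang. Double-parallel Monte Carlo for Bayesian analysis of big data. *Statistics and Computing* 29, 23–32, 2019.
7. C. Wang and S. Srivastava. Divide-and-conquer Bayesian inference in hidden Markov models. arXiv:2105.14395.
8. P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán. A fixed-point approach to barycenters in Wasserstein space. *Journal of Mathematical Analysis and Applications* 441, 744–762, 2016.
9. R. E. Kass, L. Tierney, and J. B. Kadane. The validity of posterior expansions based on Laplace's method. In *Bayesian and Likelihood Methods in Statistics and Econometrics*, 473–488. North-Holland, 1990.
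10. R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae* 37, 165–191, 2019.
11. P. J. Bickel and J. A. Yahav. Some contributions to the asymptotic theory of Bayes solutions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 11, 257–276, 1969.
12. E. L. Lehmann and G. Casella. *Theory of Point Estimation*, second edition. Springer, 1998.
13. M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis* 43, 904–924, 2011.
14. W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.
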